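\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sse}{\subseteq}
\newcommand{\aug}{\mathsf{Aug}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\maxf}{\textsf{Max-$f$}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\ms}{\mathcal{M}}

\title{MaxMin Optimization, Stochastic Online Covering,\\ and the Value of Knowing the Distribution}
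\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we are given a monotone subadditive function $f$, such as the cost of covering a set of requirements, and must find a feasible set on which $f$ is largest. Gupta, Nagarajan and Ravi asked which classes of functions can be approximately maximized. They showed that it is enough for $f$ to come from a covering problem with a good online algorithm.

In this paper we show that online algorithms are also \emph{necessary}, provided the requests are stochastic. Take any class of monotone subadditive functions that can be approximately evaluated and is closed under sums and bundling. Under a circuit lower bound for SAT, three conditions are equivalent: the class can be maximized within a polylogarithmic factor under a cardinality constraint; it can be maximized within $(p+q)$ times such a factor under a $p$-system and $q$ knapsacks; its members are the costs of covering problems with efficient, polylogarithmically competitive algorithms for i.i.d.\ requests.

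Our main technical result is unconditional and removes the distribution. For \emph{every} covering problem with $n$ requirements, competitive ratio $\alpha$ for i.i.d.\ requests from known distributions implies competitive ratio $O(\alpha\log^2 n)$ for an unknown set of requests in random order, with no bound on running time. The factor $\log^2 n$ is optimal up to $O((\log\log n)^2)$. For adversarial order the loss can be polynomial.
\end{abstract}

\section{Introduction}

Most of what is known about maximizing a set function under constraints concerns submodular functions. Given a family $\Omega\sse 2^{[n]}$ of feasible sets, the problem is
\begin{equation}
\max_{S\in\Omega} f(S). \tag{\maxf}
\end{equation}
For monotone submodular $f$, greedy loses a factor $p+1$ on $p$-systems, and matroids admit the ratio $\frac{e}{e-1}$~\cite{FNW78,CCPV11}. Many natural objectives are of another kind. The cost of the cheapest set cover or multicut for a set $S$ of requirements is monotone and subadditive, but it can be polynomially far from every submodular function~\cite{GNR}. Maximizing such a cost is called a \emph{max-min problem}.

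Gupta, Nagarajan and Ravi~\cite{GNR} raised the general question: \emph{which classes of functions have good approximation algorithms for \maxf?} They also gave a sufficient condition. If $f$ is the cost function of a covering problem with a good deterministic online algorithm, then $f$ can be approximately maximized under $p$-system and knapsack constraints. This leaves open whether an online algorithm is just one convenient tool, or whether every tractable class has one behind it.

We show that the latter is true for classes closed under two natural operations, once the online problem has stochastic arrivals. The operations are adding functions, and \emph{bundling} several requirements into one. Both preserve submodularity, and both preserve the condition of~\cite{GNR}.

\paragraph{Stochastic Arrivals.}
There are two standard ways to relax adversarial arrivals. In the \emph{i.i.d.\ model} the requests are independent draws from a distribution that the algorithm knows. In the \emph{random-order model} an adversary chooses the requests, they arrive in uniformly random order, and the algorithm knows nothing about them in advance. An i.i.d.\ algorithm can plan ahead, whereas a random-order algorithm has to learn. Gupta, Kehne and Levin~\cite{GKL24} showed that a random-order algorithm for a covering problem yields algorithms in the prophet, single-sample and with-a-sample models. We know of no general result in the other direction, and the largest separation we know of is the nearly logarithmic one for Steiner tree~\cite{GGLS08}. Our necessary condition first arises in the i.i.d.\ model, so we are led to ask how much knowing the distribution can help.

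\paragraph{Our Results and Techniques.}
In Section~\ref{sec:maxmin} we weaken the hypothesis of~\cite{GNR}. An efficient $\alpha$-competitive i.i.d.\ algorithm gives an $O(\alpha\,(p+q+\log n)\log n)$-approximation under a $p$-system and $q$ knapsacks. The marginal costs of the online algorithm serve as gradients.

In Section~\ref{sec:ro} we prove our main technical result, Theorem~\ref{thm:ro}: \emph{every covering problem with i.i.d.\ ratio $\alpha$ has random-order ratio $O(\alpha\log^2 n)$.} Here $n$ counts only the requirements. The number of elements that can be bought, and their costs, do not enter. By the minimax theorem we may assume a prior on the input, and hence a prediction for the next request. An entropy argument shows that this prediction is usually stable over a short epoch, so we would like to hand it to the i.i.d.\ algorithm. The difficulty is that independent samples from the prediction may be much more expensive than the true input. It does not suffice that \emph{most} of the samples can be covered cheaply, since the few others may carry all the cost. We show that logarithmically many independent continuations of the input together cover essentially \emph{all} of an independent sample.

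In Section~\ref{sec:char} we prove the characterization stated in the abstract (Theorem~\ref{thm:char}). A single function with a large correlation gap makes any closed class containing it hard to maximize. A function with a small correlation gap is the cost function of a facility location problem with a good i.i.d.\ algorithm, and hence with a good random-order algorithm. This covering problem is built from $f$, and need not be the one by which $f$ was presented. Its i.i.d.\ algorithm runs in polynomial time; for the random-order algorithm we prove existence only.

Finally, Section~\ref{sec:lb} shows that Theorem~\ref{thm:ro} is nearly tight. The gap between the two models can be $\Omega((\log n/\log\log n)^2)$, and the gap to adversarial order can be $\Omega(n^{1/6})$.

\subsection{Related Work}

Feige et al.~\cite{FJMM07} first used an online algorithm for max-min set cover. Their idea was generalized in~\cite{GNR}, and better ratios for specific problems under a cardinality constraint appear in~\cite{GNRk}. B\"ohm et al.~\cite{BBLM23} study how far network design costs are from being submodular. I.i.d.\ covering algorithms were given by Garg et al.~\cite{GGLS08} and Grandoni et al.~\cite{GGLMSS13}. Random-order algorithms were given by Meyerson~\cite{M01} and by Gupta, Kehne and Levin~\cite{GKL21,GKL24}, and Hebbar et al.~\cite{HKLNP26} recently obtained tight bounds for covering with a sample. These algorithms concern particular problems, and the bounds for set cover depend on the number of sets.

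Several of our ingredients have earlier sources. Lemma~\ref{lem:static} is the simulation argument of~\cite{GKL24}. Lemma~\ref{lem:stable} is a form of the pinning, or correlation rounding, argument~\cite{Mon08,RT12}, and the idea that an online algorithm either learns or covers is from~\cite{GKL21}. Lemma~\ref{lem:copies} uses thinning of point processes~\cite{O81}. Correlation gaps were studied in~\cite{CCPV11,ADSY12}. Our reduction follows Feige's for maximum coverage~\cite{F98}, which has been extended to concave coverage functions~\cite{DMMS20,BFF21}; those functions are submodular. Forcing an order by geometrically decreasing multiplicities is a standard device in random-order lower bounds; see, e.g.,~\cite{DN26}.

\section{Preliminaries}\label{sec:prelim}

For a vector $x\in\R^n_+$ we write $x(S)=\sum_{i\in S}x_i$ and $|x|=x([n])$. The vector $x\one_G$ agrees with $x$ on $G$ and is zero elsewhere. A set function applied to a sequence or multiset is applied to its set of entries.

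\subsection{Covering problems}

We use the model of~\cite{GNR}. A covering problem $\Pi$ has a finite set $E$ of elements with costs $c:E\to\R_+$, and $n$ requirements. Requirement $i$ is a nonempty upward-closed family $\mathcal R_i\sse 2^E$, and $\Phi\sse E$ satisfies it if $\Phi\in\mathcal R_i$. The \emph{cost function} $f(S)$ is the least cost of satisfying all $i\in S$. It is monotone and subadditive, and $f(\emptyset)=0$. Let
\[
\aug(i\mid\Phi)=\min\{c(A): \Phi\cup A\in\mathcal R_i\}.
\]
This is at most $f(i)$, and it does not increase as $\Phi$ grows. Non-metric facility location is an example: the elements are facilities and connections, and a client needs some facility together with its connection to it.

Let $R(x)$ be the random set containing each $i$ independently with probability $1-e^{-x_i}$. Equivalently, it is the set of outcomes of $\mathrm{Poisson}(|x|)$ independent draws from $x/|x|$. Put $F(x)=\E f(R(x))$. Then $F$ is monotone and subadditive, so
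\begin{equation}\label{eq:scale}
F(tx)\le\lceil t\rceil\, F(x)\qquad\text{for all }t\ge0.
\end{equation}
Also $\Pr[R(x)=\{i\}]\ge x_ie^{-|x|}$, which gives
\begin{equation}\label{eq:small}
\textstyle\sum_i x_if(i)\le 3F(x)\qquad\text{if }|x|\le1.
\end{equation}

\subsection{Online models}

An online algorithm knows $\Pi$ and receives a sequence of requirements, called requests. It must satisfy each on arrival, whatever the sequence, and it cannot discard elements. It may be randomized and may buy elements before the first request.

In the \emph{i.i.d.\ model} it is told a distribution $\mu$ and an integer $k\ge1$, and receives $k$ independent draws from $\mu$. Let $\opt(\mu,k)$ be the expected value of $f$ on these draws. The algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\,\opt(\mu,k)$ for all $\mu$ and $k$. It is \emph{efficient} if it runs in time polynomial in $k$ and the input length, and reports what it pays for each request. In the \emph{random-order model} it receives an unknown multiset $S$, of unknown size, in uniformly random order, and its expected cost is compared with $f(S)$. All ratios are at least $1$.

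In the i.i.d.\ model little is lost by buying one set in advance and then serving each request separately. Define
\[
g(x)=\min_{\Phi\sse E}\Big\{c(\Phi)+\sum_i x_i\,\aug(i\mid\Phi)\Big\},
\]
and let $\gamma(\Pi)$ be the least $\gamma\ge1$ such that $g(x)\le\gamma F(x)$ for all $x\in\R^n_+$. Call a pair $(b,u)\in\R_+\times\R^n_+$ a \emph{majorant} of $f$ if $f(S)\le b+u(S)$ for all $S$.

\begin{lemma}\label{lem:static}
$\Pi$ has a $2\gamma(\Pi)$-competitive i.i.d.\ algorithm. Conversely, suppose it has an $\alpha$-competitive one. Then $\gamma(\Pi)\le8\alpha$, and for each $x$ with $|x|\ge1$ there is a random majorant $(b,u)$ with $\E[b+u\cdot x]\le8\alpha F(x)$. If the algorithm is efficient and $x\in[0,1]^n$, then $u$ can be sampled in polynomial time.
\end{lemma}
\begin{proof}
A Poisson variable $N$ with integer mean $k$ satisfies $\Pr[N\ge k]\ge\frac12$ and $\E\lceil N/k\rceil\le2$. Hence
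\begin{equation}\label{eq:poisson}
\tfrac12\opt(\mu,k)\le F(k\mu)\le2\,\opt(\mu,k).
\end{equation}
Buying the set that attains $g(k\mu)$ and then augmenting costs at most $g(k\mu)$ in expectation. This proves the first statement.

For the converse let $|x|\ge1$, $\mu=x/|x|$ and $k=\lceil|x|\rceil$, so that $x\le k\mu\le2x$. Simulate the algorithm on $\tau$ draws, with $\tau$ uniform in $\{0,\dots,k-1\}$. Let $\Phi$ be its solution, let $b=c(\Phi)$, and let $u_i$ be what it would pay if $i$ came next. Then $u_i\ge\aug(i\mid\Phi)$, so $(b,u)$ is a majorant and $g(x)\le b+u\cdot x$. Each of $\E b$ and $\E[k\,u\cdot\mu]$ is at most $\alpha\,\opt(\mu,k)\le4\alpha F(x)$. For $|x|<1$, take $\Phi=\emptyset$ and use~\eqref{eq:small}.
\end{proof}

\subsection{Models of constraints}

A downward-closed family $\ms\sse2^{[n]}$ of independent sets is a \emph{$p$-system} if, within each subset of $[n]$, the sizes of any two maximal independent sets differ by a factor of at most $p$. It is given by a membership oracle. For $I\in\ms$ let $\spn(I)=I\cup\{i:I+i\notin\ms\}$. Since $I$ is maximal within $\spn(I)$,
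\begin{equation}\label{eq:span}
|\omega\cap\spn(I)|\le p|I|\qquad\text{for all }\omega\in\ms.
\end{equation}
A set $\omega$ satisfies the \emph{$q$ knapsacks} $w^1,\dots,w^q\in\R^n_+$ if $w^j(\omega)\le1$ for every $j$. Approximation algorithms are randomized, run in polynomial time, and have guarantees in expectation.

\section{Max-Min Optimization from I.I.D.\ Algorithms}\label{sec:maxmin}

Let $\Omega$ be the intersection of a $p$-system $\ms$ and $q$ knapsacks, and let $\opt=\max_{\omega\in\Omega}f(\omega)$. We delete infeasible singletons, so that $f([n])\le n\,\opt$. We assume an efficient $\alpha$-competitive i.i.d.\ algorithm, and an estimate $V$ with $f([n])\le V\le\beta f([n])$ for a polynomially bounded $\beta$. We may take $V>0$. We may also take $\alpha\le n$, since a random singleton is an $n$-approximation. Put $w=\sum_jw^j$ and
\[
Q=\{x\in[0,1]^n: |x|\ge1,\ w\cdot x\le q\}.
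\]

\begin{algorithm}[ht]
\caption{Max-min under a $p$-system and $q$ knapsacks}\label{alg:mm}
\begin{algorithmic}[1]
\STATE \textbf{let} $T\gets\lceil32\alpha\beta n^2\rceil^2$ and $\eta\gets1/(8\alpha V\sqrt T)$, and choose any $x_1\in Q$.
\FOR{$t=1,\dots,T$}
\STATE Sample $u_t$ for $x_t$ by Lemma~\ref{lem:static}, and cap its entries at $V$.
\STATE Sample $R_t\sim R(x_t)$. Split it into \emph{layers} by repeatedly removing a maximal independent subset.
\STATE In each layer, start from singletons and merge two \emph{parts} whenever their union is in $\Omega$.
\STATE \textbf{let} $\omega_t$ be a uniformly random part (or $\emptyset$ if $R_t=\emptyset$).
\STATE If some layer $I$ has $x_t(\spn(I))\ge p|I|+1$, raise an \emph{alarm} and \textbf{let} $h_t\gets u_t-8\alpha V\one_{\spn(I)}$. Otherwise \textbf{let} $h_t\gets u_t$.
\STATE \textbf{let} $x_{t+1}$ be the Euclidean projection of $x_t+\eta h_t$ onto $Q$.
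\ENDFOR
\STATE \textbf{output} $\omega_t$ for a uniformly random $t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mm}
Algorithm~\ref{alg:mm} is an $O(\alpha\,(p+q+\log n)\log n)$-approximation for \maxf\ under a $p$-system and $q$ knapsacks.
\end{theorem}
\begin{proof}
Let $\ell=4\log_2n+10$, $K=12p+\ell$ and $C=K\ln n+1+2q\ell$. Fix an iteration and condition on $x_t$. Call $R_t$ \emph{bad} if $w(R_t)>q\ell$, or if some nonempty $I\in\ms$ with $x_t(\spn(I))\le2p|I|$ has $|R_t\cap\spn(I)|>K|I|$. A sum $Y$ of independent $[0,1]$ variables has $\Pr[Y\ge y]\le2^{-y}$ for $y\ge6\,\E Y$. Since $w_i\le q$ for all $i$,
\[
\Pr[\text{bad}]\le2^{-\ell}+\sum_{j\ge1}n^j2^{-Kj}\le\frac1{32n^2}.
\]

Suppose $R_t$ is not bad and there is no alarm. When a layer $I$ is chosen, all that remains of $R_t$ lies in $\spn(I)$. So $I$ is at least a $1/K$ fraction of what remains, and there are at most $K\ln n+1$ layers. Any two parts of a layer have total $w$-weight above $1$, so layer $I$ has at most $2w(I)+1$ parts. Thus there are at most $C$ parts in all. By subadditivity,
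\begin{equation}\label{eq:round}
F(x_t)\le V\Pr[\text{alarm}]+C\,\E f(\omega_t)+\frac{\opt}{32n}.
\end{equation}

Let $\omega^*$ be an optimal set; it is nonempty, so $\one_{\omega^*}\in Q$. Capping at $V$ keeps $(b_t,u_t)$ a majorant. With~\eqref{eq:span} this gives
\[
h_t\cdot(\one_{\omega^*}-x_t)\ge\opt-(b_t+u_t\cdot x_t)+8\alpha V\,\one[\text{alarm}].
\]
By Lemma~\ref{lem:static}, \eqref{eq:round} and $\alpha\le n$, the right side has expectation at least $\frac34\opt-8\alpha C\,\E f(\omega_t)$.

On the other hand, $Q$ has diameter at most $\sqrt n$ and $\|h_t\|_2\le8\alpha V\sqrt n$. The regret bound for projected gradient ascent~\cite{Z03}, valid for every sequence $h_t$, gives
\[
\frac1T\sum_th_t\cdot(\one_{\omega^*}-x_t)\le\frac{n}{2\eta T}+\frac\eta2\max_t\|h_t\|_2^2\le\frac{8\alpha Vn}{\sqrt T}\le\frac\opt4 .
\]
Hence the output has expected value at least $\opt/(16\alpha C)$.
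\end{proof}

\section{A General Reduction from Random Order to Known Distributions}\label{sec:ro}

This section assumes nothing about the covering problem beyond its definition.

\begin{theorem}\label{thm:ro}
Let $\Pi$ be a covering problem with $n$ requirements and an $\alpha$-competitive i.i.d.\ algorithm. For every $k\ge2$ there is a random-order algorithm that is $O(\alpha\log k\log(nk))$-competitive on all multisets of at most $k$ requests. In particular, there is one that is $O(\alpha\log^2n)$-competitive on all sets of requests.
\end{theorem}

Write $\gamma=\gamma(\Pi)\le8\alpha$. We first prove two lemmas on random sequences. We then design an algorithm that knows a prior on the multiset, and finally remove the prior.

\subsection{Covering an Independent Sample}

Consider a random sequence whose conditional probabilities do not drop too often. The first lemma bounds the cost of an independent sample by the cost of that sequence.

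\begin{lemma}[Copies Lemma]\label{lem:copies}
Let $Y=(Y_1,\dots,Y_h)$ be any random sequence of requirements. For $0\le s<h$ let $\mu_s(i)=\Pr[Y_{s+1}=i\mid Y_1,\dots,Y_s]$. Suppose that $G\sse[n]$ satisfies
\[
\E\min\{\mu_s(i),\mu_0(i)\}\ge\tfrac12\mu_0(i)\qquad\text{for all $i\in G$ and $0\le s<h$}.
\]
Then for every positive integer $J\ge8\ln h$,
\[
F\big(\tfrac{Jh}{32}\,\mu_0\one_G\big)\le2J\,\E f(Y).
\]
\end{lemma}
\begin{proof}
We may assume $\mu_0>0$ on $G$. Take $J$ independent copies of $Y$. Give each an independent Poisson clock of rate $1$, and reveal its next entry, if there is one, when the clock rings. Run this during the time interval $[0,h/4]$. The $J$ revealed prefixes form a finite Markov chain in continuous time.

Let $\Lambda_\tau(i)$ be the total rate at which $i$ is appended to a prefix at time $\tau$. It is a sum of $J$ independent terms. A copy with $s<h$ revealed entries contributes its own value of $\mu_s(i)$, and an exhausted copy contributes $0$. Fix $\tau\le h/4$ and $i\in G$. By Markov's inequality, a copy is exhausted with probability at most $\frac14$. Its clock is independent of its entries. So its contribution, divided by $\mu_0(i)$ and capped at $1$, has mean at least $\frac34\cdot\frac12=\frac38$. With $y=\frac J8\mu_0\one_G$, Hoeffding's inequality gives
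\begin{equation}\label{eq:rate}
\Pr[\Lambda_\tau(i)<y_i]\le e^{-2J/16}\le1/h.
\end{equation}

Now generate the same chain in a second way. For each $i\in G$ take an independent Poisson process $P_i$ of rate $y_i$. At a point of $P_i$, append $i$ with probability $\min\{1,\Lambda(i)/y_i\}$, where $\Lambda$ is evaluated in the current state. If $i$ is not appended, call the point \emph{missed}. In addition, append each $i\in[n]$ at rate $(\Lambda(i)-y_i)^+$. In both cases the receiving copy is chosen in proportion to its contribution to $\Lambda(i)$. All transition rates are as before, so the prefixes have the same law.

The set of $i$ for which $P_i$ has a point in $[0,h/4]$ is distributed as $R(\frac h4y)$. Each such $i$ appears in one of the $J$ prefixes or has a missed point. By~\eqref{eq:rate}, the expected number of missed points of $P_i$ is
\[
\int_0^{h/4}\E\,(y_i-\Lambda_\tau(i))^+\,d\tau\le\frac{y_i}4\le\frac J{32}\mu_0(i).
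\]
Subadditivity now yields $F(\frac h4y)\le J\,\E f(Y)+\frac J{32}\sum_i\mu_0(i)f(i)$. The last sum is $\E f(Y_1)\le\E f(Y)$.
\end{proof}

\subsection{Stability of Predictions}

A random sequence is \emph{exchangeable} if its law is invariant under permutations. This property survives conditioning on a prefix. Let $Y_1,\dots,Y_{Jh+1}$ be exchangeable. For $0\le t\le Jh$ define the \emph{prediction}
\[
\mu_t(i)=\Pr[Y_{t+1}=i\mid Y_{\le t}]=\Pr[Y_{Jh+1}=i\mid Y_{\le t}].
\]
Divide the first $Jh$ steps into epochs $j=0,\dots,J-1$ of length $h$. The \emph{stable set} $G_j$ consists of all $i$ with
\begin{equation}\label{eq:stable}
\E\big[\min\{\mu_{jh+s}(i),\mu_{jh}(i)\}\ \big|\ Y_{\le jh}\big]\ge\tfrac12\mu_{jh}(i)\qquad\text{for all }0\le s<h.
\end{equation}
It is determined by $Y_{\le jh}$, so it is known when the epoch begins.

\begin{lemma}[Stability Lemma]\label{lem:stable}
For every $i$ with $\mu_0(i)>0$,
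\[
\sum_{j=0}^{J-1}\Pr[i\notin G_j\mid Y_{Jh+1}=i]\le2\ln\frac1{\mu_0(i)}.
\]
\end{lemma}
\begin{proof}
The sequence $M_t=\mu_t(i)$ is a martingale in $[0,1]$. With $\psi(z)=z\ln z$, the sequence $\psi(M_t)$ is a submartingale. Condition on $Y_{\le jh}$ and suppose that~\eqref{eq:stable} fails for some $s$. Then $M_{jh}>0$, and $Z=M_{jh+s}/M_{jh}$ has mean $1$ and $\E(1-Z)^+>\frac12$. Pinsker's inequality gives $\E\psi(Z)\ge2(\E(1-Z)^+)^2\ge\frac12$. Therefore
\[
\E\psi(M_{(j+1)h})-\psi(M_{jh})\ \ge\ \E\psi(M_{jh+s})-\psi(M_{jh})\ =\ M_{jh}\,\E\psi(Z)\ \ge\ \tfrac12M_{jh}.
\]
If $i\in G_j$, the left side is still nonnegative. Removing the conditioning and summing over $j$, we get
\[
\tfrac12\sum_j\E\big[M_{jh}\one[i\notin G_j]\big]\le\E\psi(M_{Jh})-\psi(M_0)\le M_0\ln(1/M_0).
\]
Finally, $\E[M_{jh}\one[i\notin G_j]]=\Pr[i\notin G_j,\ Y_{Jh+1}=i]$. Divide by $M_0/2$.
\end{proof}

\subsection{Algorithm for a Known Prior}

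Fix $J=\lceil8\ln(nk)\rceil$. The algorithm works in phases, each of which doubles the number of requests seen. In one phase, $m$ is a positive multiple of $J$ with $2m<k$, and $X=(X_1,\dots,X_{2m+1})$ is exchangeable with a known law.

\begin{algorithm}[ht]
\caption{One phase}\label{alg:phase}
\begin{algorithmic}[1]
\STATE \textbf{input:} the law of $X$ and the requests $X_1,\dots,X_{2m}$.
\STATE \textbf{let} $h\gets m/J$ and $Y_t\gets X_{m+t}$. Define $\mu_t$ and $G_j$ from the law of $Y$ given $X_{\le m}$.
\STATE Choose $j\in\{0,\dots,J-1\}$ uniformly at random.
\STATE \textbf{output} a set $\Phi'\sse E$ that attains $g(2m\,\mu_{jh}\one_{G_j})$.
\end{algorithmic}
\end{algorithm}

A request that is not stable falls back on the purchases of earlier phases. The next lemma shows that this is rare enough to offset the doubling.

\begin{lemma}[One Phase]\label{lem:phase}
Let $\Phi\sse E$ be any function of $X_{\le m}$ and of independent coins. Then
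\[
\E\,c(\Phi')+2m\,\E\,\aug(X_{2m+1}\mid\Phi\cup\Phi')\ \le\ 131\gamma J\,\E f(X)+\frac m2\,\E\,\aug(X_{m+1}\mid\Phi).
\]
\end{lemma}
\begin{proof}
Let $Z=X_{2m+1}$ and $B=\max_{t\le m}f(X_t)$. We bound the contributions of four events, which together cover all outcomes.

\emph{(1) $Z\in G_j$.} Condition on $j$ and $X_{\le m+jh}$. Then $Z$ has law $\mu_{jh}$. So $c(\Phi')$ and the contribution of this event add up to at most $g(2m\mu_{jh}\one_{G_j})$. By~\eqref{eq:stable}, Lemma~\ref{lem:copies} applies to the conditional law of $(Y_{jh+1},\dots,Y_{jh+h})$ and the set $G_j$. Since $2m=64\cdot\frac{Jh}{32}$, inequality~\eqref{eq:scale} gives
\[
g(2m\mu_{jh}\one_{G_j})\le\gamma F(2m\mu_{jh}\one_{G_j})\le128\gamma J\,\E[f(X)\mid X_{\le m+jh}].
\]

\emph{(2) $f(Z)>B$.} At most one of the exchangeable requests $X_1,\dots,X_m,Z$ is strictly more expensive than all the others. Hence $\E[f(Z)\one[f(Z)>B]]\le\E f(X)/(m+1)$, and the contribution is at most $2\,\E f(X)$.

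\emph{(3) $f(Z)\le B$ and $\mu_0(Z)<\frac1{nk}$.} Given $X_{\le m}$, this event has probability at most $1/k$. Its contribution is at most $\frac{2m}k\E B\le\E f(X)$.

\emph{(4) $Z\notin G_j$ and $\mu_0(Z)\ge\frac1{nk}$.} Condition on $X_{\le m}$, on $\Phi$, and on $Z=i$, where $\mu_0(i)\ge\frac1{nk}$. This fixes $\aug(Z\mid\Phi)$. By Lemma~\ref{lem:stable}, $i\notin G_j$ has probability at most $2\ln(nk)/J\le\frac14$. So the contribution is at most $\frac m2\E\,\aug(Z\mid\Phi)$. By exchangeability this equals $\frac m2\E\,\aug(X_{m+1}\mid\Phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ro}]
Requests with $f(i)=0$ can be served for free and ignored, so assume that there are none. Fix a prior $\nu$ on nonempty multisets $S$ of size at most $k$. Let $L=|S|$, let $X_1,\dots,X_L$ be the random order, and let $\bar f=\E f(S)$. Given $L\ge t$, the first $t$ requests are exchangeable.

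Put $m_r=2^rJ$ and $\Phi_0=\emptyset$. When request number $m_{r+1}+1$ arrives, run Algorithm~\ref{alg:phase} with $m=m_r$ and with the law conditioned on $L>m_{r+1}$. Buy its output $\Phi'$ and set $\Phi_{r+1}=\Phi_r\cup\Phi'$. Let $C_{r+1}$ be the expected cost of this purchase. Serve every request by a cheapest augmentation. Define
\[
W_r=m_r\,\E\big[\aug(X_{m_r+1}\mid\Phi_r)\,\one[L>m_r]\big].
\]
The first $J$ requests cost at most $J\bar f$, and $W_0\le J\bar f$. The set $\Phi_r$ is a function of $X_{\le m_r}$ and coins. So for $m_r<t\le m_{r+1}$, exchangeability bounds the expected cost of request $t$ by
\[
\E\big[\aug(X_t\mid\Phi_r)\one[L\ge t]\big]=\E\big[\aug(X_{m_r+1}\mid\Phi_r)\one[L\ge t]\big]\le W_r/m_r.
\]
These requests therefore cost at most $W_r$ together. Multiplying Lemma~\ref{lem:phase} by $\Pr[L>m_{r+1}]$ gives
\[
C_{r+1}+W_{r+1}\le131\gamma J\bar f+W_r/2 .
\]
By induction the left side is at most $262\gamma J\bar f$. There are at most $\log_2k$ phases, so the total expected cost is at most $\rho\bar f$, where $\rho=O(\gamma J\log k)$ does not depend on $\nu$.

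Now consider the finite zero-sum game in which one player picks a deterministic online algorithm and the other picks $S$. The payoff is the expected cost divided by $f(S)$. Against a mixed strategy $\nu'$, apply the above to the prior $\nu(S)\propto\nu'(S)/f(S)$. This gives payoff at most $\rho$. By the minimax theorem, a single randomized algorithm has ratio at most $\rho$ on every $S$.
\end{proof}

\noindent\textbf{Remark:} By~\cite[Theorem 3.1]{GKL24}, a $\rho$-competitive random-order algorithm gives a $2\rho$-competitive algorithm for $k$ independent requests from $k$ different distributions, using one sample from each. So that model too is within $O(\log k\log(nk))$ of the i.i.d.\ model, for every covering problem.

\section{Which Classes of Functions Can Be Maximized}\label{sec:char}

A \emph{class} $\cls$ is a set of descriptions of functions. A description of length $s$ defines a monotone subadditive $f$ on $n\le s$ requirements, with $f(\emptyset)=0$ and with integer values at most $2^{\poly(s)}$. We assume two properties.

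\begin{property}[Evaluation]\label{prop:eval}
A polynomial-time algorithm computes $\tilde f(S)$ with $\tilde f(S)\le f(S)\le\beta\tilde f(S)$, where $\beta=\polylog(s)$.
\end{property}

\begin{property}[Closure]\label{prop:closed}
Given $f_1,\dots,f_m\in\cls$, and for each $j$ a map $B_j$ from a new ground set to subsets of the ground set of $f_j$, one can compute in polynomial time a description in $\cls$ of
\[
S\ \mapsto\ \sum_{j=1}^mf_j\Big(\bigcup_{v\in S}B_j(v)\Big).
\]
\end{property}

Set cover, Steiner forest, minimum cut and multicut have both properties once a requirement may be a set of items, terminals or pairs. We also need a hardness assumption.

\begin{assumption}\label{ass:sat}
For every constant $C$, there are only finitely many $N$ such that SAT on inputs of length $N$ has a circuit of size $N^{C\log N}$.
\end{assumption}

\begin{theorem}\label{thm:char}
Let $\cls$ have Properties~\ref{prop:eval} and~\ref{prop:closed}. Under Assumption~\ref{ass:sat}, the following are equivalent.
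\begin{enumerate}
\item[(a)] \maxf\ on $\cls$ has a $\polylog(s)$-approximation under a cardinality constraint.
\item[(b)] \maxf\ on $\cls$ has a $(p+q)\,\polylog(s)$-approximation under a $p$-system and $q$ knapsacks.
\item[(c)] Every $f\in\cls$ is the cost function of a covering problem with an efficient $\polylog(s)$-competitive i.i.d.\ algorithm.
\end{enumerate}
Moreover, they imply:
\begin{enumerate}
\item[(d)] Every $f\in\cls$ is the cost function of a covering problem with a random-order algorithm that is $\polylog(s)$-competitive on all sets of requests.
\end{enumerate}
\end{theorem}

In (c), one algorithm serves the whole class. It is given the description of $f$ and names the elements it buys. The element set is implicit and may be countable.

\subsection{A Canonical Covering Problem}

The \emph{concave closure} of $f$ is
\[
f^+(x)=\max\{\E f(D):\Pr[i\in D]\le x_i\ \forall i\}=\min\{b+u\cdot x:(b,u)\text{ is a majorant}\}.
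\]
The maximum is over random sets $D$, and the equality is LP duality. The \emph{correlation gap} $\kappa(f)$ is the least $\kappa\ge1$ with $f^+\le\kappa F$ everywhere.

Let $\Pi_f$ be the facility location problem with a facility for each $u\in\mathbb Q^n_+$. Its opening cost is $b(u)=\max_S(f(S)-u(S))$, and client $i$ connects to it at cost $u_i$.

\begin{lemma}\label{lem:canon}
The cost function of $\Pi_f$ is $f$. The same holds for a finite subproblem $\Pi'_f$ with $\gamma(\Pi'_f)\le\kappa(f)$.
\end{lemma}
\begin{proof}
A solution that assigns clients $S_u$ to facility $u$ costs at least $\sum_uf(S_u)\ge f(\bigcup_uS_u)$. Let $\Pi'_f$ keep the facilities that occur in vertices of the polyhedron of majorants. Opening the best of these shows $g(x)\le f^+(x)$. For $x=\one_S$ it serves $S$ at cost $f^+(\one_S)=f(S)$.
\end{proof}

\subsection{Maximization Forces a Small Correlation Gap}

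We use label cover in the following form~\cite{ALMSS98,R98}. For $\delta\le\frac12$, a SAT instance of length $N$ can be transformed in time $N^{O(\log(1/\delta))}$ into a biregular bipartite graph with sides $A,B$, explicit alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e=ab$ if $\pi_e$ maps the label of $a$ to that of $b$. If the instance is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a $\delta$ fraction.

\begin{lemma}\label{lem:hard}
Suppose that $\cls$ has Property~\ref{prop:closed} and an $\alpha(s)$-approximation under a cardinality constraint, with $\alpha$ nondecreasing. Under Assumption~\ref{ass:sat}, all but finitely many $f\in\cls$ have $\kappa(f)\le20\,\alpha(s^{O(\log s)})$.
\end{lemma}
\begin{proof}
Let $\alpha=\alpha(s^{C\log s})$ for a large constant $C$. Suppose that $f$ has description length $s$ and $f^+(x)>20\alpha F(x)$. We build a circuit of size $s^{O(\log s)}$ for SAT on length $s$.

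\emph{Normalization.} Capping $x$ at $1$ preserves $f^+(x)$ and does not increase $F(x)$, so let $x\in[0,1]^n$. We have $F(x)>0$, since otherwise $f$ vanishes on the support of $x$. For the analysis, measure values in units of $F(x)$. Let $U=\{i:x_i\ge1/n\}$. Each $i\in U$ lies in $R(x)$ with probability at least $\frac1{2n}$, so $f(i)\le2n$ and $f(U)\le2n^2$. By~\eqref{eq:small}, $\sum_{i\notin U}x_if(i)\le3$. (In particular $\kappa(f)$ is always finite.)

Take an optimal $D$ for $f^+(x)$ that is supported on at most $n+1$ sets, and intersect it with $U$. Round its probabilities down to multiples of a power of two in $[\frac1{8n^3},\frac1{4n^3}]$, moving the excess to $\emptyset$. This loses at most $3+1$, so
\[
D\sse U,\qquad\Pr[i\in D]\le x_i,\qquad\E f(D)\ge20\alpha-4.
\]
The circuit has the description of $f$ and the law of $D$ built in.

\emph{The reduction.} Let $t=4n^4$ and $\delta=(2nt)^{-6}$, and construct the label cover instance. The new ground set is $A\times\Sigma_A$, and the cardinality bound is $|A|$. A random \emph{test} is drawn as follows. Choose $b\in B$ uniformly, and $t$ independent uniform edges $e_r=a_rb$ at $b$. For each $\sigma\in\Sigma_B$ draw an independent copy $D_\sigma$ of $D$. Split it into pieces $D_{\sigma,1},\dots,D_{\sigma,t}$ by placing each member independently and uniformly. The bundle of $(a,\ell)$ is the union of the pieces $D_{\pi_{e_r}(\ell),r}$ over all $r$ with $a_r=a$. The value of a set $S$ in the test is $f$ of the union of its bundles. Let $\phi(S)$ be its expected value.

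A labeling that satisfies all edges collects all the pieces of one $D_\sigma$. The corresponding set has $\phi(S)\ge20\alpha-4$.

Now take any $S$ with $|S|\le|A|$, and let $L(a)=\{\ell:(a,\ell)\in S\}$. Say that $r\ne r'$ \emph{collide} if $\pi_{e_r}(L(a_r))$ meets $\pi_{e_{r'}}(L(a_{r'}))$. Let $\col(S)$ be the probability that $1$ and $2$ collide. We claim that
\begin{equation}\label{eq:sound}
\phi(S)\le4+n^2t^2\,\col(S).
\end{equation}
Tests with a collision contribute at most $2n^2\binom t2\col(S)$. So fix edges $e_1,\dots,e_t$ with no collision, and let $M=\sum_r|L(a_r)|$. Then $S$ collects at most $M$ pieces. They come from distinct sets $D_\sigma$ and are therefore independent. A piece has two or more members with probability at most $n^2/t^2$. It equals $\{i\}$ with probability at most $x_i/t\le\Pr[R(2x/t)=\{i\}]$. Hence the singleton pieces can be coupled to lie in $R(2Mx/t)$. By~\eqref{eq:scale}, the conditional expected value is at most $2M/t+1+2n^4M/t^2$. Since $\E M\le t$, this proves~\eqref{eq:sound}.

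Next we claim that $\col(S)<(nt)^{-2}$ if the SAT instance is unsatisfiable. Label each $a$ by a random member of $L(a)$. Label each $b$ by choosing a random edge $e=ab$ and applying $\pi_e$ to a fresh random member of $L(a)$. Use arbitrary labels for empty lists. By Markov's inequality, $|L(a_r)|>\delta^{-1/3}$ has probability at most $\delta^{1/3}$. So the expected fraction of satisfied edges is at least $(\col(S)-2\delta^{1/3})\,\delta^{2/3}$. As this is at most $\delta$, we get $\col(S)\le3\delta^{1/3}<(nt)^{-2}$.

\emph{The circuit.} Sample $O(n^4|A||\Sigma_A|)$ tests. Values lie in $[0,2n^2]$. By Hoeffding's inequality and a union bound, with probability at least $\frac12$ the average value is within $1$ of $\phi(S)$ for every $S$. The sum of the values belongs to $\cls$ and has a description of length at most $s^{C\log s}$. Run the approximation algorithm on it, and accept if its output has $\col(S)\ge(nt)^{-2}$. This condition can be checked exactly.

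An unsatisfiable instance is never accepted. For a satisfiable one, the best average value is at least $20\alpha-5\ge15\alpha$. The algorithm achieves a $\frac1{2\alpha}$ fraction of the optimum with probability at least $\frac1{2\alpha}$. Then $\phi(S)\ge6$, and we accept by~\eqref{eq:sound}. Finally $\alpha\le n^2$, because $\E f(D)\le2n^2$. So $\poly(s)$ repetitions reduce the error below $2^{-s}$, and we can fix the coins.
\end{proof}

\subsection{Making the I.I.D.\ Algorithm Efficient}

\begin{lemma}\label{lem:eff}
If $\cls$ has Properties~\ref{prop:eval} and~\ref{prop:closed} and satisfies (a), then $\Pi_f$ has an efficient i.i.d.\ algorithm with ratio $\kappa(f)\,\polylog(s)$.
\end{lemma}
\begin{proof}
We give an approximate separation oracle for majorants. Given $(b,u)\ge0$, let $U_0=\{i:u_i\le b/n\}$. Divide $\{i:b/n<u_i\le b\}$ into $O(\log n)$ groups in which the $u_i$ differ by a factor of at most $2$. For each group and each cardinality bound, run the algorithm of (a), of ratio $\alpha$, on the restriction of $f$ to the group. Repeat this polynomially many times. Except with exponentially small probability, some run attains a $\frac1{2\alpha}$ fraction of each optimum. Check the inequality $\tilde f(S)\le b+u(S)$ on all the outputs, on $U_0$, and on all singletons. A violation separates $(b,u)$ from all majorants. If there is none, \emph{accept}.

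For an accepted pair, $f(U_0)\le2\beta b$, and $f(i)\le2\beta u_i$ whenever $u_i>b$. Every subset $S$ of a group has $f(S)\le2\alpha\beta(b+2u(S))$. By subadditivity, $(\rho b,\rho u)$ is a majorant for a suitable $\rho=O(\alpha\beta\log n)$.

Let $x=k\mu$. If $f$ vanishes on the support of $x$, open the facility $(\beta\tilde f(i))_i$, which costs nothing. Otherwise $F(x)$ and $f^+(x)$ lie between $2^{-\poly}$ and $2^{\poly}$ in the input length. Let $V=\beta\tilde f([n])$. For increasing powers of two $\tau$, run the ellipsoid method on the majorants in $[0,2V]^{n+1}$ with $b+u\cdot x\le\tau$. Some optimal majorant lies in $[0,V]^{n+1}$, so for $\tau\ge2f^+(x)$ this body contains a cube of side $2^{-\poly}$. Hence the oracle accepts a pair with $b+u\cdot x\le4f^+(x)$.

Open facility $\rho u$ in advance, and connect every request to it. The expected cost is at most $4\rho f^+(x)\le8\rho\,\kappa(f)\,\opt(\mu,k)$, by~\eqref{eq:poisson}. If the oracle errs, the solution is still feasible and the opening cost is at most $f([n])$. With enough repetitions, errors add at most $F(x)$ to the expected cost.
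\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:mm} with $V=\beta\tilde f([n])$ shows that (c) implies (b); its proof uses only the sampled majorants, so the element set need not be finite. Condition (a) is a special case of (b). If (a) holds, then $\kappa(f)\le\polylog(s)$ by Lemma~\ref{lem:hard}. Now Lemmas~\ref{lem:canon} and~\ref{lem:eff} give (c). Lemma~\ref{lem:static} and Theorem~\ref{thm:ro}, applied to $\Pi'_f$, give (d).
\end{proof}

\noindent\textbf{Remark:} If the ratio $\alpha$ in (a) is a constant, we can fix $f$ in the proof of Lemma~\ref{lem:hard} and let the SAT instance grow. The reduction then takes polynomial time. So $\mathrm{NP}\ne\mathrm{RP}$ already implies $\kappa(f)\le20\alpha$ for every $f\in\cls$, and then $\Pi'_f$ has i.i.d.\ ratio at most $40\alpha$ and random-order ratio $O(\alpha\log^2n)$.

\section{Separations Between the Online Models}\label{sec:lb}

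In this section we show that both logarithms in Theorem~\ref{thm:ro} are needed, and that the theorem does not extend to adversarial order.

\begin{theorem}\label{thm:lb}
For infinitely many $n$ there are a covering problem with $n$ requirements and a number $\alpha$ with the following properties. There is an $\alpha$-competitive i.i.d.\ algorithm, but every random-order algorithm has ratio $\Omega(\alpha(\log n/\log\log n)^2)$ on some set of requests.
\end{theorem}

The input will reveal itself in $d$ stages, and the algorithm will need a new facility every two stages. We can make each such facility $d$ times more expensive without hurting the i.i.d.\ ratio, because an independent sample that needs it contains $d$ mutually conflicting requests.

\paragraph{The instance.}
Let $d$ be large, $D=d^{20}$, $B=d^{31}$ and $M=B^2$. The \emph{positions} form a tree of depth $d$. Its root has $B^{d+1}$ children and every other internal vertex has $B$ children. Level $j\ge1$ thus has $N_j=B^{d+j}$ positions. A \emph{node} of level $j$ is a position of level $j$ together with a word in $[D]^j$. Its parent is obtained by passing to the parent position and deleting the last letter. Each node of level $j\ge1$ has $M^{d-j}$ copies, and these copies are the clients. So $B^d\le n\le dB^{3d}$, and $d=\Theta(\log n/\log\log n)$.

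A \emph{strategy} assigns a letter to each non-root position. It consists of the nodes spelled out along the paths from the root, one node in each position. A \emph{core} is a set $H$ of nodes that contains the root, is closed under ancestors, and has at most $d^{13}$ nodes in each position. For $v\notin H$, the \emph{exit} of $v$ is its highest ancestor outside $H$, possibly $v$ itself. The facilities and connection costs are as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Facility}&\textbf{Opening cost}&\textbf{Node in $H$}&\textbf{Node with exit at level $j$}\\\hline\hline
One for each strategy $H$&$1$&$0$&not served\\\hline
Weak, for each core $H$&$d^3$&$0$&$d^6/N_j$\\\hline
Strong, for each core $H$&$d^4$&$0$&$d^{-25}/N_j$\\\hline
Universal&$d^6$&\multicolumn{2}{c|}{$0$ for every node}\\\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lb} follows from Lemma~\ref{lem:static} and the next two claims, with $\alpha=8d^3$.

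\begin{claim}
$g(x)\le4d^3F(x)$ for all $x$.
\end{claim}
\begin{proof}
By~\eqref{eq:small} we may assume $|x|>1$, so that $F(x)\ge\frac12$. A solution of cost below $d^3$ opens only strategies. Hence
\begin{equation}\label{eq:conflict}
f(S)\ge\min\{r,d^3\}\quad\text{if $S$ meets the subtrees of $r$ distinct nodes in one position.}
\end{equation}
The \emph{mass} of a node is the total of $x$ over all clients in its subtree. Let $H$ be the set of nodes of mass at least $d^{-9}$.

Suppose some position has more than $d^{13}$ nodes of $H$. The set $R(x)$ meets their subtrees independently, each with probability at least $d^{-9}/2$. So it meets at least $d^3$ of them with probability at least $\frac12$. Then $F(x)\ge d^3/2$, and the universal facility suffices.

Otherwise $H$ is a core. A position has at most $d^{13}D$ exits, each of mass below $d^{-9}$. So its exits have total mass at most $d^{24}$. Let $m_j\le d^{24}N_j$ be the total mass of the exits at level $j$. If $m_j\le N_j/d^7$ for all $j$, the weak facility of $H$ gives $g(x)\le d^3+1$, which suffices.

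In the remaining case $m_j>N_j/d^7$ for some $j$. Then at least $N_j/(2d^{31})\ge d^{10d}$ positions of level $j$ have exit mass at least $d^{-7}/2$. In each of them we can form $d$ disjoint groups of exits, each of mass between $d^{-9}$ and $2d^{-9}$. The set $R(x)$ meets a subtree from all $d$ groups with probability at least $d^{-10d}$, independently across positions. By~\eqref{eq:conflict}, $F(x)\ge d/2$. The strong facility of $H$ gives $g(x)\le d^4+\sum_jd^{-25}m_j/N_j\le d^4+1$.
\end{proof}

\begin{claim}
Let $S$ consist of all copies of the nodes of a uniformly random strategy, so that $f(S)=1$. Every online algorithm has expected cost at least $d^4(d-1)/4$ on $S$ in random order.
\end{claim}
\begin{proof}
We may assume the algorithm is deterministic. Generate the order by giving each pair of a position and a copy index an exponential arrival time of rate $M^{-d}$. These times are independent of each other and of the letters. A level-$j$ node of the strategy is first requested at rate $M^{-j}$. Its proper descendants have total rate at most $2M^{-j}/B$. Put $t_j=10M^j$.

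Call a node of the strategy \emph{guessed} if it lies in the set $H$ of a facility opened before the first request in the node's subtree. Here we count only facilities opened while the total cost is at most $d^5$. There are at most $d^5$ of these, and none is universal. Fix the arrival times and all letters outside the subtree of the node's position. This determines the facilities in question, while the last letter of the node is still uniform. So the node is guessed with probability at most $d^5d^{13}/D=d^{-2}$.

For $2\le j\le d$, call a level-$j$ node $v$ of the strategy, with parent $v'$, \emph{typical} if
\begin{enumerate}
\item[(i)] $v$ is requested by time $t_j$, and before all its proper descendants;
\item[(ii)] nothing in the subtree of $v'$ is requested by time $t_{j-2}$;
\item[(iii)] neither $v$ nor $v'$ is guessed.
\end{enumerate}
These conditions fail with total probability at most $e^{-10}+2/B+20/M+2d^{-2}\le\frac14$. So with probability at least $\frac12$, level $j$ is \emph{good}, meaning that it has at least $N_j/2$ typical nodes.

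Suppose that the total cost is at most $d^5$ and level $j$ is good. We claim that a strong facility is opened during $(t_{j-2},t_j]$. Suppose not, and consider the first requests of the typical nodes $v$ of level $j$. All of them fall in this interval. At most $d^5$ of them prompt the opening of a facility. Each of the others is connected to an older facility, whose set $H$ misses $v$ by (i) and (iii). If that facility is weak, the connection costs at least $d^6/N_j$. If it is strong, it was opened by time $t_{j-2}$, so $H$ also misses $v'$ by (ii) and (iii). The connection then costs at least $d^{-25}/N_{j-1}=d^6/N_j$. The total is at least $(N_j/2-d^5)\,d^6/N_j>d^5$, a contradiction.

Each moment lies in at most two of the intervals. So if $Z$ levels are good, the cost is at least $\min\{d^5,d^4Z/2\}=d^4Z/2$. Finally, $\E Z\ge(d-1)/2$.
\end{proof}

For adversarial order the gap is polynomial, already for set cover.

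\begin{proposition}
There are set cover instances with $n$ items and an $8$-competitive i.i.d.\ algorithm, on which every randomized algorithm has ratio $\Omega(n^{1/6})$ in adversarial order.
\end{proposition}
\begin{proof}
Take $r^2$ blocks of $M=4r^4$ items each, where $r\ge2$. A singleton costs $1/M$. Any union of $r$ blocks is a \emph{large} set and costs $1$.

Present $r$ distinct random blocks, one block per round. The optimum is $1$. While the algorithm owns at most $r/4$ large sets, the next block lies outside them with probability at least $\frac12$. The algorithm must then buy a large set in this round or own all the singletons of the block. Let $Z$ count the rounds in which this happens or more than $r/4$ large sets are already owned. Then $\E Z\ge r/2$, and the cost is at least $\min\{Z,r/4\}\ge Z/4$.

It remains to show $\gamma\le4$. For a vector $z\ge0$ indexed by blocks, let $\phi(z)$ be the minimum over integers $t\ge0$ of $t$ plus the sum of all but the $tr$ largest entries. This function is monotone, concave and $1$-Lipschitz in $\ell_1$, and $\min\{1,|z|\}\le\phi(z)\le|z|$. Given $x$, put $z_B=\frac1M\sum_{i\in B}\min\{x_i,1\}$ and $\zeta_B=\frac1M|R(x)\cap B|$. Buying in advance the large sets, and the remaining singletons with $x_i>1$, shows $g(x)\le\phi(z)$. Also $F(x)=\E\phi(\zeta)$ and $z/2\le\E\zeta\le z$.

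If $|z|\ge1$, we use $\E\|\zeta-\E\zeta\|_1\le r^2/(2\sqrt M)=\frac14$ to get $F(x)\ge\phi(z)/2-\frac14\ge\phi(z)/4$. If $|z|<1$, then $Y=|\zeta|$ has $\E Y^2\le2\,\E Y$. Hence $F(x)\ge\E\min\{1,Y\}\ge\E[Y-Y^2/4]\ge|z|/4\ge\phi(z)/4$.
\end{proof}

\end{document}
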